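# Testing convex truncation of an unknown Gaussian: near-optimal sample complexity and arbitrarily small survival mass

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data are often recorded only when they fall in an unknown region. If the region is convex and removes an $\varepsilon$ fraction of a known Gaussian on $\mathbb R^d$, then $O(d/\varepsilon^2)$ observations reveal the truncation. We study the composite problem in which the mean and covariance are unknown. When the surviving mass is bounded below, we show that the minimax sample complexity is $d^2/\varepsilon^2$ up to logarithmic factors. The lower bound holds even if only a scalar variance is unknown, and an influence-adjusted kurtosis test attains the rate for mild truncation. We then remove the assumption on the surviving mass. With $d^{O(1)}$ further observations, where the exponent is an absolute constant, a polynomial-time test detects every convex truncation. This rests on a rigidity theorem: for an absolute constant $k$, no convexly truncated Gaussian and no uniform law on a convex body, in any dimension, shares its first $k$ moments with a Gaussian.

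**Keywords:** Composite null hypothesis, Minimax testing, Stein discrepancy, Stochastic localization, Truncated statistics.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent draws from a law $P$ on $\mathbb R^d$ that an analyst intends to model as Gaussian. If points were recorded only when they fell in some set $K$, the usual parameter estimates are biased, so truncation should be checked for first. Write $\mathcal N(\mu,\Sigma)|_K$ for a Gaussian conditioned on $K$, and call its probability of $K$ before conditioning the *survival mass*. For $\varepsilon\in(0,1/2]$ and $\alpha\in[0,1-\varepsilon)$, we test

$$
H_0: P=\mathcal N(\mu,\Sigma)\quad\text{versus}\quad H_1: P=\mathcal N(\mu,\Sigma)|_K,\ \ K\text{ convex with survival mass in }(\alpha,1-\varepsilon].\tag{1}
$$

Here $\mu$, $\Sigma\succ0$ and $K$ are all unknown. The choice $\alpha=0$ places no lower bound on the mass. Let $n^*(d,\varepsilon,\alpha)$ be the least sample size at which some test errs with probability at most $1/3$ under every law in (1).

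### 1.1 Pitfalls of unknown parameters and a moment-based solution

**The first two moments are uninformative.** For a known Gaussian, De, Nadimpalli and Servedio (2025) detect convex truncation from the mean and the expected squared norm. In (1), every alternative has the same mean and covariance as some null law.

**Fitting the full model is expensive.** One could estimate the underlying Gaussian first. For general convex sets, the estimators of Kontonis et al. (2019) and Lee et al. (2024) use $d^{O(\sqrt d)}$ observations at constant accuracy, and they assume a constant survival mass.

**Solution with fourth moments.** Ehrhard's inequality forces the Gaussian measure of the dilates of $K$ to curve in a way that a change of covariance cannot imitate. The effect appears in a $d\times d$ kurtosis matrix.

**Challenges with a small survival mass.** This curvature bound weakens as the mass tends to zero. In that limit, the alternatives include the uniform law on every convex body, and a different argument is needed.

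### 1.2 Our contributions

Put $n_\varepsilon=d^2/(\varepsilon^2\log^4(1/\varepsilon))$.

1. **A fourth-moment test.** For each fixed $\alpha>0$, $O(n_\varepsilon)$ observations suffice. If the mass is at least $0.98$, a single kurtosis statistic achieves this in polynomial time.
2. **No assumption on the mass.** For $\alpha=0$, a polynomial-time test uses $O(n_\varepsilon)+d^{O(1)}$ observations. Neither the exponent nor the number of moments it examines depends on the mass.
3. **A matching lower bound.** For $\varepsilon\le1/4$ and $\log(d/\varepsilon)\le c\sqrt d$, every test needs $\Omega(d^2/(\varepsilon^2\log^4(d/\varepsilon)))$ observations. For polynomially small $\varepsilon$ in this range, the upper and lower bounds agree up to constants.

### 1.3 Related work

**Detecting truncation.** For a known Gaussian, De, Nadimpalli and Servedio (2025) prove an $O(d/\varepsilon^2)$ upper bound and an $\Omega(d/\varepsilon)$ lower bound. De, Li, Nadimpalli and Servedio (2024) treat polynomial threshold sets under known product laws. Lee et al. (2026) allow more general laws, given samples from a reference distribution. Problem (1) supplies neither the parameters nor a reference sample.

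**Estimation under truncation.** Daskalakis et al. (2018) estimate a Gaussian when $K$ is known. Kontonis et al. (2019) and Lee et al. (2024) allow unknown $K$, and Liu et al. (2026) obtain the optimal sample complexity for halfspaces. Our results show that detection has polynomial cost for all convex sets and all masses.

**Techniques.** The kurtosis statistics go back to Mardia (1970) and Móri et al. (1993). We correct them for the fitted covariance by the influence adjustment that Huang and Niu (2025) apply to Stein features in fixed dimension. Here the adjustment yields a Hermite polynomial, whose first-order insensitivity to estimation was noted by Bontemps and Meddahi (2005). Infinitesimal forms of Ehrhard's inequality appear in Kolesnikov and Milman (2017b).

The rigidity proof combines the Bochner method of Klartag (2009), stochastic localization (Eldan, 2013), and a frequency function of the kind used for backward uniqueness (Poon, 1996). Klartag and Lehec (2025) also control dual Sobolev norms through the localization covariance. Our lower bound uses the random polytopes of Nazarov (2003). Chen et al. (2017) compared these with independent random labels.

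### 1.4 Organization of the paper and notation

Section 2 separates the hypotheses at the population level. Section 3 gives the tests, Section 4 gives the lower bound, and Section 5 discusses what remains open. Proofs are in the Appendix.

**Measures.** We write $\gamma$ for the standard Gaussian measure and $G\sim\gamma$. Its density, in any dimension, is $\varphi$, and $\Phi$ is the univariate distribution function.

**Norms and constants.** The Euclidean, Frobenius and operator norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$. For a symmetric matrix, set $\|M\|_\diamond=\max\{|\operatorname{tr}M|,\|M\|_{\rm op}\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Running times count real arithmetic operations.

## 2 Moment separation framework

### 2.1 Preliminaries: standardization and Stein discrepancy

Let $X\sim P$ have mean $m$ and covariance $S$, and put $Y=S^{-1/2}(X-m)$. Under either hypothesis, $Y$ is log-concave with mean zero and identity covariance. Define

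$$
M=\mathbb E[\|Y\|^2YY^\top]-(d+2)I,\qquad \zeta_k(Y)=\max_{3\le j\le k}\|\mathbb EY^{\otimes j}-\mathbb EG^{\otimes j}\|_F .
$$

Both $\|M\|_\diamond$ and $\zeta_k$ are affine invariant and vanish under $H_0$. When analysing an alternative, we may therefore take $P=\gamma|_K$. We then set

$$
B=I-S,\qquad \tau=\operatorname{tr}B .
$$

The Brascamp–Lieb inequality gives $0\preceq B\preceq I$. The variance deficit $\tau$ is not available to the tester.

For bounded $Y$, the Stein discrepancy $\mathcal S(Y)$ is the least constant such that

$$
\big|\mathbb E[Y\cdot f(Y)-\operatorname{div}f(Y)]\big|\le \mathcal S(Y)\,\big(\mathbb E\|\nabla f(Y)\|_F^2\big)^{1/2}
$$

for all smooth vector fields $f$.

### 2.2 Separation by fourth moments

**Theorem 1 (Kurtosis or a nearby boundary).** There is an absolute $c_1\in(0,1]$ with the following property. If $P$ belongs to $H_1$ and has survival mass at least $0.98$, then

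$$
\|M\|_\diamond\ge c_1\,\varepsilon\log^2(1/\varepsilon).\tag{2}
$$

For any $\alpha>0$ and any $P$ in $H_1$, either (2) holds or $u\cdot Y\le R(\alpha)$ almost surely for some unit vector $u$. The number $R(\alpha)<\infty$ depends only on $\alpha$.

The proof is in Appendix B.1.

### 2.3 Separation without a mass assumption

The next inequality does not involve the mass.

**Proposition 1 (Stein–kurtosis inequality).** If $K$ is a bounded convex body with smooth boundary, then

$$
\operatorname{tr}M\le-\tau+4\,\mathcal S(Y)^2+C\tau\,\big\|\mathbb E[\|Y\|^2Y]\big\| .
$$

Thus an alternative with Gaussian skewness and kurtosis must have $\mathcal S(Y)^2\ge\tau/4$. We show that sufficiently many Gaussian moments rule this out.

**Theorem 2 (Moment rigidity).** There are absolute constants $k$ and $C_1$ such that, in every dimension, every convex truncation with survival mass in $(0,1-\varepsilon]$ satisfies

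$$
\zeta_k(Y)\ge(\varepsilon/d)^{C_1}.
$$

The uniform law on any convex body satisfies the same bound with $\varepsilon=1/2$.

The proofs are in Appendices B.2 and B.3.

**Remark 1 (Proof strategy).** We observe $Y$ through Gaussian noise and measure how far the posterior mean is from linear. Matching moments make this quantity vanish to high order at signal-to-noise ratios that are polynomially small in $d$. The main step shows that the high order persists up to constant signal-to-noise ratio, with no loss in $d$. This makes $\mathcal S(Y)^2$ a small multiple of $\tau$.

## 3 Tests and their sample complexity

### 3.1 Influence-adjusted kurtosis test

Whitening Gaussian data with a fitted covariance $I+D$ changes the mean of $\|z\|^2zz^\top$ by $-(d+4)D-(\operatorname{tr}D)I$ to first order. The influence function of $D$ is $zz^\top-I$. Adding the corresponding term to the kurtosis feature gives

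$$
\Psi(z)=(\|z\|^2-d-4)\,zz^\top-(\|z\|^2-d-2)\,I .
$$

> **Algorithm 1: Kurtosis test**
>
> **Input:** $4n$ observations and a separation $\delta\in(0,1]$.
>
> 1. Form $\tilde X_i=(X_{2i-1}-X_{2i})/\sqrt2$ for $i\le2n$.
> 2. Compute $\hat\Sigma=n^{-1}\sum_{i\le n}\tilde X_i\tilde X_i^\top$, and set $Z_i=\hat\Sigma^{-1/2}\tilde X_{n+i}$ for $i\le n$.
> 3. Compute $\hat M=n^{-1}\sum_{i\le n}\Psi(Z_i)$.
>
> **Output:** Reject if $\|\hat M\|_\diamond\ge\delta/4$.

**Proposition 2 (Size and power).** Let $n\ge Cd^2/\delta^2$. Algorithm 1 accepts each Gaussian law with probability at least $0.9$. It rejects each log-concave law with $\|M\|_\diamond\ge\delta$ with probability at least $0.9$.

### 3.2 A complementary route: higher moments

> **Algorithm 2: Moment test**
>
> **Input:** $n$ observations and the constants $k,C_1$ of Theorem 2.
>
> 1. Standardize the observations by their sample mean and covariance, obtaining $Z_1,\dots,Z_n$.
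> 2. Compute $\hat\zeta=\max_{3\le j\le k}\|n^{-1}\sum_iZ_i^{\otimes j}-\mathbb EG^{\otimes j}\|_F$.
>
> **Output:** Reject if $\hat\zeta\ge\frac12(50d)^{-C_1}$.

**Theorem 3 (Upper bounds).**

(a) For $\alpha\ge0.98$, Algorithm 1 solves (1) with $Cn_\varepsilon$ observations and $O(n_\varepsilon d^2)$ operations.

(b) For every $\alpha>0$, $n^*(d,\varepsilon,\alpha)\le C(\alpha)\,n_\varepsilon$.

(c) For $\alpha=0$, rejecting when either algorithm rejects solves (1) with $Cn_\varepsilon+(2d)^C$ observations, in time polynomial in $d$ and $1/\varepsilon$.

Proposition 2 and Theorem 3 are proved in Appendix C.

## 4 Limits on the power of any test

**Theorem 4 (Lower bound).** Let $\varepsilon\le1/4$, $\alpha<1-2\varepsilon$ and $\log(d/\varepsilon)\le c\sqrt d$. Then

$$
n^*(d,\varepsilon,\alpha)\ge\frac{c\,d^2}{\varepsilon^2\log^4(d/\varepsilon)} .
$$

This holds even if the null is restricted to $\{\mathcal N(0,\sigma^2I):\sigma>0\}$ and the alternative to truncations of $\gamma$ by symmetric polyhedra.

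The proof is in Appendix D. Comparing Theorems 3 and 4 gives the following.

**Corollary 1 (Minimax rate).** Let $\varepsilon\le1/4$ and $\log(d/\varepsilon)\le c\sqrt d$.

(a) For fixed $\alpha\in(0,1/2)$, $n^*(d,\varepsilon,\alpha)$ equals $d^2/\varepsilon^2$ up to logarithmic factors. It is $\Theta(n_\varepsilon)$ if $\varepsilon\le d^{-a}$ for a fixed $a>0$.

(b) If $\varepsilon\le d^{-C}$, then $n^*(d,\varepsilon,0)=\Theta(n_\varepsilon)$, and a polynomial-time test attains this rate.

**Remark 2 (The cost of one nuisance parameter).** With known parameters, $O(d/\varepsilon^2)$ observations suffice. Up to logarithms, one unknown variance multiplies this by $d$. For fixed $\alpha>0$, the remaining mean and covariance parameters cost nothing further.

## 5 Discussion and extensions

We have determined the sample complexity of (1) up to logarithms when the mass is bounded below, and shown that the problem stays polynomial without that assumption. Two gaps remain.

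**The number of moments.** Our constant $k$ is very large, so Algorithm 2 is of theoretical interest only. We do not know whether four moments suffice in Theorem 2, or whether the term $(2d)^C$ in Theorem 3(c) can be reduced to $O(d^2)$.

**Computation at the optimal sample size.** For $\alpha<0.98$, the test behind Theorem 3(b) searches over halfspaces, and we have no efficient implementation of it. At constant $\varepsilon$, our polynomial-time guarantee in this range uses more observations than the minimax rate.

## Appendix A. Standard results

**Fact 1 (Carbery and Wright, 2001).** If $Y$ is log-concave, $p$ is a polynomial of degree at most $j$, and $q\ge1$, then $(\mathbb E|p(Y)|^q)^{1/q}\le C(j,q)\,\mathbb E|p(Y)|$.

**Fact 2 (Brascamp and Lieb, 1976).** For a density proportional to $e^{-V}$ on a convex set, with $\nabla^2V\succeq Q\succ0$, every smooth $f$ satisfies $\operatorname{Var}f\le\mathbb E[\nabla f^\top Q^{-1}\nabla f]$. In particular, the covariance is at most $Q^{-1}$.

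**Fact 3 (Ehrhard, 1983; Borell, 1975).** The map $K\mapsto\Phi^{-1}(\gamma(K))$ is concave under Minkowski combinations of convex sets. Replacing $K$ by its $h$-neighbourhood increases it by at least $h$.

**Fact 4 (Weighted Reilly formula; Kolesnikov and Milman, 2017a).** Consider a density proportional to $e^{-V}$ on a smooth bounded convex body, with $V$ smooth, and put $L=\operatorname{tr}\nabla^2-\nabla V\cdot\nabla$. For smooth mean-zero $h$, the equation $-Lu=h$ has a solution that is smooth up to the boundary and has zero normal derivative. It satisfies $\mathbb E[h\psi]=\mathbb E[\nabla u\cdot\nabla\psi]$ for smooth $\psi$, and

$$
\mathbb Eh^2\ge\mathbb E\|\nabla^2u\|_F^2+\mathbb E[\nabla u^\top\nabla^2V\,\nabla u].
$$

**Fact 5 (Eldan, 2013; El Alaoui and Montanari, 2022).** Let $Y$ be bounded and let $\theta_t=tY+W'_t$, where $W'$ is an independent Brownian motion. The law of $Y$ given $(\theta_s)_{s\le t}$ is its original law tilted by $\exp(\theta_t\cdot y-t\|y\|^2/2)$. Write $\mathbb E_t$ for this posterior expectation. There is a Brownian motion $W$ in the observation filtration such that $d\,\mathbb E_tf=\operatorname{Cov}_t(f,Y)\cdot dW_t$ for every bounded $f$.

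## Appendix B. Proofs of results in Section 2

Throughout, $X\sim\gamma|_K$. We first record a consequence of Fact 1. If $u$ is a unit vector and $u\cdot Y\le R$ almost surely, then $1\le C\,\mathbb E|u\cdot Y|=2C\,\mathbb E(u\cdot Y)_+\le2CR$. Hence

$$
\text{every supporting hyperplane of the support of }Y\text{ is at distance at least }c\text{ from }0.\tag{3}
$$

### B.1 Proof of Theorem 1

Put $g=\Phi^{-1}(\gamma(K))$, $\lambda=\varphi(g)/\Phi(g)$ and $\kappa=(g+\lambda)/\lambda$. The quantity $g+\lambda=\mathbb E[g-G_1\mid G_1\le g]$ is positive and increasing in $g$. Let $\varrho$ be the distance from $m$ to $\partial K$.

**Step 1: Dilations.** For a centre $z$, let $K_t=z+t(K-z)$ and $\ell(t)=\log\gamma(K_t)$. Differentiating $\gamma(K_t)=t^d\int_K\varphi(z+t(x-z))\,dx$ gives

$$
\ell'(1)=d-\mathbb E[X\cdot(X-z)],\qquad \ell''(1)=-d-\mathbb E\|X-z\|^2+\operatorname{Var}(X\cdot(X-z)).
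$$

Write $\ell=\log\Phi\circ h$. By Fact 3, $h$ is concave. Therefore

$$
\ell'(1)=\lambda h'(1),\qquad \ell''(1)=\lambda h''(1)-\lambda(g+\lambda)h'(1)^2\le-\kappa\,\ell'(1)^2.\tag{4}
$$

Take $z=m$. Then $\ell'(1)=\tau$. For $t>1$, the set $K_t$ contains the open $(t-1)\varrho$-neighbourhood of $K$, so $h'(1)\ge\varrho$ by Fact 3. Hence

$$
\tau\ge\lambda\varrho.\tag{5}
$$

If $S$ has an eigenvalue below $1/2$, then $\tau>1/2$. Otherwise $\varrho\ge c$ by (3). Since $\lambda\ge c(1-\Phi(g))$, in both cases

$$
\tau\ge c\,\varepsilon.\tag{6}
$$

**Step 2: The kurtosis inequality.** Now take $z=2m$, so that $X\cdot(X-z)=\|X-m\|^2-\|m\|^2$. Then $\ell'(1)=s:=\tau+\|m\|^2$, and (4) becomes

$$
\operatorname{Var}\|X-m\|^2\le2d-\tau+\|m\|^2-\kappa s^2 .
$$

We have $\|X-m\|^2=\|Y\|^2-Y^\top BY$ and $\mathbb E[(\|Y\|^2-d)YY^\top]=M+2I$. Dropping $\operatorname{Var}(Y^\top BY)\ge0$ gives

$$
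\operatorname{Var}\|X-m\|^2\ge2d+\operatorname{tr}M-2\operatorname{tr}(MB)-4\tau .
$$

Since $B\succeq0$, we have $|\operatorname{tr}(MB)|\le\tau\|M\|_{\rm op}$. Combining the two bounds,

$$
(1+2s)\|M\|_\diamond\ge s(\kappa s-3).\tag{7}
$$

**Step 3: The two cases.** If $g>0$, then $K$ contains the open ball of radius $g$ about $0$, because every halfspace containing $K$ has measure at least $\Phi(g)$. Also $\|m\|\le\lambda$, because halfspaces maximize the norm of the centroid at given measure. Hence $\varrho\ge g-\lambda$, which is trivial for $g\le0$. By (5),

$$
\kappa s\ge(g+\lambda)\varrho\ge g^2-\lambda^2.\tag{8}
$$

If $\gamma(K)\ge0.98$, then $g\ge2.05$ and $\lambda\le0.05$, so $\kappa s\ge4$.

Suppose $\kappa s\ge4$, and put $\varepsilon'=1-\Phi(g)\ge\varepsilon$. For $g\ge0$ we have $\lambda<1$ and $\varepsilon'\ge\varphi(g+1)$. For $g<0$ we have $\varepsilon'>1/2$. Together with (8), these give $\kappa s\ge c\log(e^2/\varepsilon')$. The Mills inequality $g\varepsilon'\le\varphi(g)$ gives $\kappa\varepsilon'\le1$. By (7),

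$$
\|M\|_\diamond\ge\frac{\kappa s^2}{4(1+2s)}\ge\frac1{12}\min\{4,\ \varepsilon'(\kappa s)^2\}.
$$

Since $x\log^2(e^2/x)$ increases on $(0,1]$, this proves (2).

Suppose instead that $\kappa s<4$ and $\gamma(K)>\alpha>0$. Then (8) bounds $\varrho$ in terms of $\alpha$. Every one-dimensional marginal of $X$ has density at most $1/(\alpha\sqrt{2\pi})$. A density bounded by $b$ has variance at least $1/(12b^2)$, so $S\succeq(\alpha^2/2)I$. The support of $Y$ therefore has a supporting hyperplane within distance $\sqrt2\varrho/\alpha$ of the origin. ∎

### B.2 Proof of Proposition 1

On its support, $Y$ has density proportional to $e^{-V}$, where $V(y)=y^\top Sy/2+b\cdot y$ and $b=S^{1/2}m$. Apply Fact 4 with $h=\|y\|^2-d$. It gives

$$
\mathbb Eh^2=2\,\mathbb E[Y\cdot\nabla u],\qquad w:=\mathbb E\nabla u=\mathbb E[\|Y\|^2Y].
$$

Put $f=\nabla u-y$. Writing $\mathbb Eh^2=2\mathbb Eh^2-\mathbb Eh^2$ and applying the inequality of Fact 4 to the last term,

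$$
\begin{aligned}
\mathbb Eh^2&\le4\,\mathbb E[Y\cdot\nabla u]-\mathbb E\|\nabla^2u\|_F^2-\mathbb E[\nabla u^\top S\nabla u]\\
&\le2d+\tau+4\,\mathbb E[Y\cdot f]-2\,\mathbb E\operatorname{div}f-2\,\mathbb E[SY\cdot f]-\mathbb E\|\nabla f\|_F^2 .
\end{aligned}
$$

The identity $\mathbb ELu=0$ reads $\mathbb E[SY\cdot f]=\tau+\mathbb E\operatorname{div}f-b\cdot w$. Since $\mathbb Eh^2=2d+\operatorname{tr}M$, substitution yields

$$
\operatorname{tr}M\le-\tau+4\,\mathbb E[Y\cdot f-\operatorname{div}f]-\mathbb E\|\nabla f\|_F^2+2b\cdot w\le-\tau+4\,\mathcal S(Y)^2+2b\cdot w .
$$

It remains to bound $b$. Let $\sigma$ be surface measure on the boundary, weighted by the density of $Y$, and let $\mathbf n$ be the outer normal. The divergence theorem gives $\int\mathbf n\,d\sigma=-b$ and $\int y\cdot\mathbf n\,d\sigma=\tau$. By (3), $y\cdot\mathbf n\ge c$, so $\|b\|\le C\tau$. ∎

### B.3 Proof of Theorem 2

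The interior of $K$ is an increasing union of smooth bounded convex bodies, and moments converge along this sequence. We may therefore assume that $K$ is such a body. The claim for uniform laws follows from the first claim by letting $\sigma\to\infty$ in $\mathcal N(0,\sigma^2I)|_K$.

**Step 1: Localization.** In the setting of Fact 5, let $a_t$, $A_t$ and $H_t$ be the posterior mean, covariance and third central moment tensor. These are bounded, so the local martingales below are martingales. Define

$$
v_t=(1+t)a_t-\theta_t,\qquad \Delta_t=(1+t)A_t-I,\qquad Q_t=S+tI=(1+t)I-B .
$$

The posterior potential has Hessian $Q_t$. By Fact 2,

$$
A_t\preceq Q_t^{-1}\preceq I/t,\qquad -I\preceq\Delta_t\preceq I/t,\qquad \operatorname{Var}_tf\le t^{-1}\mathbb E_t\|\nabla f\|^2.\tag{9}
$$

We have $d\theta=a\,dt+dW$, $da=A\,dW$ and $dA=H\cdot dW-A^2dt$. Hence

$$
dv=\Delta\,dW,\qquad d\Delta=(1+t)\,H\cdot dW-\frac{\Delta(I+\Delta)}{1+t}\,dt.\tag{10}
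$$

Put

$$
J=\mathbb E\|v_t\|^2,\qquad D=\mathbb E\operatorname{tr}\Delta_t^2,\qquad P_3=\mathbb E\operatorname{tr}\Delta_t^3,\qquad F=\mathbb E\operatorname{tr}\Delta_t^4 .
$$

All four vanish at $t=0$. By (10), $J'=D$ and

$$
(1+t)\,\mathbb E\Delta_t=-\mathbb E[v_tv_t^\top],\tag{11}
$$

since both sides of (11) have derivative $-\mathbb E\Delta_t^2$.

The function $\mathbb E\operatorname{tr}(I-Q_tA_t)$ starts at $\tau$. Its derivative is $-\mathbb E\operatorname{tr}(A_t-A_tQ_tA_t)$, which is nonpositive by (9). By (11), the function equals $J/(1+t)+\mathbb E\operatorname{tr}(BA_t)$. Thus

$$
J(t)\le(1+t)\,\tau.\tag{12}
$$

**Step 2: Bounding the Stein discrepancy.** We claim that, for every $T>0$,

$$
\mathcal S(Y)\le\int_0^T\frac{\sqrt{D(t)}}t\,dt+\sqrt{\frac{\tau+J(T)}T}+\frac{\sqrt\tau}T.\tag{13}
$$

Let $f$ be a smooth vector field with $\mathbb E\|\nabla f\|_F^2=1$, and put $\Gamma_t=\operatorname{Cov}_t(f,Y)$. By (9),

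$$
\mathbb E\|\Gamma_t\|_F^2\le\mathbb E\Big[\|A_t\|_{\rm op}\sum_i\operatorname{Var}_tf_i\Big]\le t^{-2}.
$$

Itô's formula for $\operatorname{tr}\Gamma_t=\mathbb E_t[f\cdot Y]-\mathbb E_tf\cdot a_t$ gives $\frac d{dt}\mathbb E\operatorname{tr}\Gamma_t=-\mathbb E\operatorname{tr}(\Gamma_tA_t)$. So $(1+t)\mathbb E\operatorname{tr}\Gamma_t$ has derivative $-\mathbb E\operatorname{tr}(\Gamma_t\Delta_t)$, and

$$
\big|\mathbb E[Y\cdot f]-(1+T)\,\mathbb E\operatorname{tr}\Gamma_T\big|\le\int_0^T\frac{\sqrt D}t\,dt .
$$

Replacing $(1+T)\operatorname{tr}\Gamma_T$ by $\operatorname{tr}(\Gamma_TQ_T)$ changes the expectation by at most $\|B\|_F/T\le\sqrt\tau/T$.

For the remaining term we use a standard stability argument (compare Courtade and Fathi, 2020). By Fact 2, the bilinear form $\mathbb E_T[\nabla\phi^\top Q_T^{-1}\nabla\psi]-\operatorname{Cov}_T(\phi,\psi)$ is positive semidefinite. Apply Cauchy–Schwarz to the pairs $\phi=f_i$ and $\psi=(Q_Ty)_i$, sum over $i$, and take expectations:

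$$
\big|\mathbb E\operatorname{div}f-\mathbb E\operatorname{tr}(\Gamma_TQ_T)\big|^2\le T^{-1}\,\mathbb E\operatorname{tr}(Q_T-Q_TA_TQ_T).
$$

By (11), the last expectation equals

$$
\frac{\operatorname{tr}(Q_TB)}{1+T}+\frac{\mathbb E\|Q_Tv_T\|^2}{(1+T)^2}\le\tau+J(T).
$$

This proves (13).

**Step 3: Differential inequalities.** By (10),

$$
D'=(1+t)^2\,\mathbb E\|H\|_F^2-\frac{2(D+P_3)}{1+t}.\tag{14}
$$

Fix $t>0$. Let $e^{-U}$ be the density of $\theta_t$, and put $\mathcal L=\operatorname{tr}\nabla^2-\nabla U\cdot\nabla$. As functions of $\theta$,

$$
\nabla^2U=I/t-A,\qquad\nabla v=\Delta,\qquad\nabla^2v=(1+t)H .
$$

The density has Gaussian tails and the derivatives of $v$ are bounded, so we may integrate by parts. This gives $D=-\mathbb E[v\cdot\mathcal Lv]$ and Bochner's identity

$$
\mathbb E\|\mathcal Lv\|^2=(1+t)^2\,\mathbb E\|H\|_F^2+\frac Dt-\frac{D+P_3}{1+t}.
$$

Substituting into (14),

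$$
D'=\mathbb E\|\mathcal Lv\|^2-\frac Dt-\frac{D+P_3}{1+t}.\tag{15}
$$

Since $P_3\le D/t$ by (9), we get $D'\ge-2D/t$. Thus $t^2D$ is nondecreasing, and integrating over $[t,2t]$ gives

$$
D(t)\le2J(2t)/t.\tag{16}
$$

Put $r(t)=t/(1+t)$. Where $J,D>0$, define the frequency

$$
N(t)=\frac{d\log J}{d\log r}=\frac{t(1+t)D}J .
$$

Cauchy–Schwarz gives $\mathbb E\|\mathcal Lv\|^2\ge D^2/J$. By (15),

$$
(\log N)'\ge-\frac{P_3}{(1+t)D}.\tag{17}
$$

To control $P_3$ at small times, we show that

$$
F'\le\frac{144}t\,(D+F).\tag{18}
$$

The argument follows the third-moment estimates of Chen (2021) and Guan (2024). Work in an eigenbasis of $\Delta_t$, with eigenvalues ordered so that $|\delta_1|\le\dots\le|\delta_d|$. The drift in (10) contributes a nonpositive amount to $d\operatorname{tr}\Delta^4$, because $I+\Delta\succeq0$. Writing $H_l$ for the matrix slices of $H$, the Itô term is

$$
(1+t)^2\sum_l\big[4\operatorname{tr}(\Delta^2H_l^2)+2\operatorname{tr}(\Delta H_l\Delta H_l)\big]\le6(1+t)^2\sum_{i,j,l}\delta_i^2H_{ijl}^2\le18(1+t)^2\sum_i\delta_i^2\|H^{(i)}\|_F^2 .
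$$

Here $H^{(i)}=(H_{ijl})_{j,l\le i}$, padded with zeros, and the last inequality uses the symmetry of $H$.

Let $\xi=Y-a_t$. Its first $i$ coordinates have posterior covariance at most $\Lambda_iI$, where $\Lambda_i=(1+|\delta_i|)/(1+t)$. By (9),

$$
\|H^{(i)}\|_F^4=\big(\mathbb E_t[\xi_i\,\xi^\top H^{(i)}\xi]\big)^2\le\Lambda_i\operatorname{Var}_t(\xi^\top H^{(i)}\xi)\le\frac{4\Lambda_i^2}t\,\|H^{(i)}\|_F^2 .
$$

The Itô term is therefore at most $72t^{-1}\sum_i\delta_i^2(1+|\delta_i|)^2$, which proves (18).

**Step 4: A high frequency stays high.**

**Lemma 1.** Let $\nu\ge2400$, $t_0\in(0,1)$ and $\eta>0$. Suppose that $J(t_0)+F(t_0)<\eta\,r(t_0)^\nu$. Then, for $t_0\le t\le t'$,

$$
J(t)\le\max\Big\{\eta\,r(t)^\nu,\ J(t')\big(r(t)/r(t')\big)^{\nu/4}\Big\}.
$$

*Proof.* Let $t_1$ be the first time after $t_0$ at which $J=\eta r^\nu$. If there is none, the claim holds. Otherwise $N(t_1)\ge\nu$, since the level is reached from below. It suffices to show that $N\ge\nu/4$ on $[t_1,\infty)$.

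Suppose not, and let $t_2>t_1$ be the first time at which $N=\nu/4$. Define $\bar J=\eta r^\nu$ on $[t_0,t_1]$ and $\bar J=J$ on $[t_1,t_2]$. Then $J\le\bar J$, $F(t_0)\le\bar J(t_0)$, and $\bar J/r^{\nu/4}$ is nondecreasing.

Consider $t\in[t_1,t_2]$ with $t\le1$. For $t_0\le s\le t$ we have $r(s)/r(t)\le\sqrt{s/t}$, and hence $\bar J(s)\le J(t)(s/t)^{300}$. Solving (18) and integrating by parts,

$$
\begin{aligned}
F(t)&\le(t/t_0)^{144}F(t_0)+144\,t^{144}\int_{t_0}^ts^{-145}J'(s)\,ds\\
&\le J(t)+144\Big(1+\frac{145}{155}\Big)\frac{J(t)}t\le\frac{300\,J(t)}t\le D(t).
\end{aligned}
$$

The last inequality holds because $tD/J=N/(1+t)\ge\nu/8$. Thus $P_3\le\sqrt{DF}\le D$ at such times. For $t\ge1$ we have $P_3\le D/t$. By (17),

$$
\log\frac{N(t_2)}{N(t_1)}>-\int_0^1\frac{dt}{1+t}-\int_1^\infty\frac{dt}{t(1+t)}=-\log4 .
$$

Hence $N(t_2)>\nu/4$, a contradiction. ∎

**Step 5: Matching moments control short times.** Let $k\ge4$ and $\zeta=\zeta_k(Y)$. We claim that, for $t\le1$,

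$$
J(t)\le C_k\,d^k\,(\zeta+t^{k/2})^{1/2},\qquad D(t)\le Cd^3t.\tag{19}
$$

With $s=\sqrt t$ and $\theta_t=sz$, Bayes' formula gives

$$
\mathbb E\|v_t\|=\int\big\|\mathbb E\big[((1+t)Y-sz)\,\varphi(z-sY)\big]\big\|\,dz .
$$

The inner expectation vanishes when $Y$ is replaced by $G$, so we may subtract that version. Expand $\varphi(z-sy)$ in $s$ to order $k-1$.

The polynomial terms involve moments of degree at most $k$. Since $\int(1+\|z\|)\|\nabla^j\varphi\|_F\,dz\le C_jd^{(j+1)/2}$, they contribute at most $C_kd^k\zeta$. The integral form of the remainder $\mathrm{Rem}(y,z)$ gives

$$
\int(\|y\|+\|z\|)\,|\mathrm{Rem}(y,z)|\,dz\le C_ks^k\|y\|^k(\|y\|+\sqrt d).
$$

By Fact 1, it follows that $\mathbb E\|v_t\|\le C_kd^k(\zeta+t^{k/2})$.

Next, $v_t$ is the conditional expectation of $Y-W'_t$, so $\mathbb E\|v_t\|^3\le Cd^{3/2}$. The first bound in (19) follows from $J^2\le\mathbb E\|v_t\|\,\mathbb E\|v_t\|^3$. For the second, $D+P_3\ge0$ by (9), so (14) gives $D'\le4\,\mathbb E\|Y-a_t\|^6\le Cd^3$.

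**Step 6: Conclusion.** Fix an absolute integer $\nu\ge2400$ such that

$$
201\,r(200)^{-3}\big(r(100)/r(200)\big)^{\nu/4-3}\le10^{-5}.
$$

Put $k=4\nu+16$, $\eta=10^{-5}\tau$ and $t_0=(\varepsilon/d)^{C_0}$, where $C_0$ is a large absolute constant. Suppose for a contradiction that $\zeta\le t_0^{k/2}$.

By (9) and (16), $F(t_0)\le D(t_0)/t_0^2\le2J(2t_0)/t_0^3$. Then (19) and (6) give

$$
J(t_0)+F(t_0)\le Cd^kt_0^{\nu+1}<\eta\,r(t_0)^\nu
$$

when $C_0$ is large enough. Lemma 1 with $t'=200$, together with (12), now yields $J(t)\le\eta\,r(t)^3$ on $[t_0,100]$. By Cauchy–Schwarz and integration by parts,

$$
\Big(\int_{t_0}^{100}\frac{\sqrt D}t\,dt\Big)^2\le100\int_{t_0}^{100}\frac{J'}{t^2}\,dt\le100\,\eta\Big(10^{-4}+2\int_0^\infty\frac{dt}{(1+t)^3}\Big)\le101\,\eta .
$$

By (19), the integral over $[0,t_0]$ is at most $Cd^{3/2}\sqrt{t_0}\le0.01\sqrt\tau$. So (13) with $T=100$ gives $\mathcal S(Y)\le\sqrt\tau/4$.

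Finally, $|\operatorname{tr}M|\le d\zeta$ and $\|\mathbb E[\|Y\|^2Y]\|\le\sqrt d\,\zeta$. Proposition 1 then gives

$$
-d\zeta\le-\tfrac34\tau+C\tau\sqrt d\,\zeta .
$$

By (6), this is false for large $C_0$. The theorem follows with $C_1=C_0k/2$. ∎

## Appendix C. Proofs of results in Section 3

### C.1 Proof of Proposition 2

An invertible affine change of the data rotates all the $Z_i$ by a common orthogonal matrix, which preserves $\|\hat M\|_\diamond$. We may thus assume that the pair differences have identity covariance. In this proof, $Y$ denotes one such difference. It is symmetric and log-concave. By additivity of cumulants, its kurtosis matrix is $\tilde M=M/2$.

Put $\beta=\|\tilde M\|_\diamond$ and $\rho=d/\sqrt n$. By assumption, $\rho\le c\delta$ with $c$ as small as needed.

**Step 1: The fitted covariance.** Let $D=\hat\Sigma-I$. Write $\mathbb E_Y$ for expectation over a fresh $Y$ with $\hat\Sigma$ held fixed. By Fact 1, $\mathbb E\|Y\|^4\le Cd^2$ and $\mathbb E(y^\top Dy)^2\le C\|y\|^4/n$ for each fixed $y$. Markov's inequality gives, with probability at least $0.99$,

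$$
\|D\|_F\le C\rho,\qquad|\operatorname{tr}(\tilde MD)|\le C\rho\beta,\qquad\mathbb E_Y(Y^\top DY)^2\le C\rho^2 .
$$

Fix such a $\hat\Sigma$. Write $E=\hat\Sigma^{-1}-I=-D+D^2\hat\Sigma^{-1}$. The second summand is positive semidefinite with trace at most $C\rho^2$. Applying Fact 1 to its quadratic form, and noting that $\operatorname{tr}E=\mathbb E_Y[Y^\top EY]$, we obtain

$$
\mathbb E_Y(Y^\top EY)^2\le C\rho^2,\qquad|\operatorname{tr}E|\le C\rho,\qquad|\operatorname{tr}(\tilde ME)|\le C\rho\beta.\tag{20}
$$

**Step 2: Conditional means.** Let $Z=\hat\Sigma^{-1/2}Y$ and $q=\|Z\|^2-d=(\|Y\|^2-d)+Y^\top EY$. Then $\operatorname{tr}\Psi(Z)=q^2-4q-2d$. By (20),

$$
\mathbb E_Y\operatorname{tr}\Psi(Z)=\operatorname{tr}\tilde M+2\operatorname{tr}(\tilde ME)+\mathbb E_Y(Y^\top EY)^2=\operatorname{tr}\tilde M+O(\rho\beta+\rho^2).\tag{21}
$$

For a unit vector $u$, put $w=\hat\Sigma^{1/2}u$. Then $w\cdot Z=u\cdot Y$ and $\|w\|^2=1+O(\rho)$. Uniformly in $u$,

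$$
\mathbb E_Y[w^\top\Psi(Z)w]=u^\top\tilde Mu-2+\mathbb E_Y[(Y^\top EY)(u\cdot Y)^2]+(2-\operatorname{tr}E)\|w\|^2=u^\top\tilde Mu+O(\rho).\tag{22}
$$

**Step 3: Power.** Since $\operatorname{Var}\|Y\|^2=2d+\operatorname{tr}\tilde M$, we have $\mathbb E_Yq^2\le C(d+\beta)$. Fact 1 gives $\mathbb E_Yq^4\le C(d+\beta)^2$. So $\operatorname{tr}\Psi(Z)$ and $w^\top\Psi(Z)w$ both have standard deviation at most $C(d+\beta)$.

Choose $u$ with $|u^\top\tilde Mu|=\|\tilde M\|_{\rm op}$. By Chebyshev's inequality, (21) and (22), with conditional probability at least $0.98$,

$$
\|\hat M\|_\diamond\ge\beta-C\rho(1+\beta).
$$

This is at least $\delta/4$ when $\beta\ge\delta/2$.

**Step 4: Size.** Under the null, $Y\sim\gamma$ and $\beta=0$. The same bounds give $|\operatorname{tr}\hat M|\le C\rho$ with probability at least $0.99$, and $\|\mathbb E_Y\Psi(Z)\|_{\rm op}\le C\rho$. By Chebyshev's inequality, the average of the $q_i$ is within $C\rho$ of its mean with probability at least $0.99$. It remains to control the operator-norm deviation of $n^{-1}\sum_i(q_i-4)Y_iY_i^\top$.

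Replace $q_i-4$ by $\xi_i=(q_i-4)\mathbf 1\{|q_i-4|\le\sqrt n\}$. Some term changes with probability at most $Cd^2/n=C\rho^2$. The mean matrix changes in operator norm by at most

$$
\sup_{\|u\|=1}\mathbb E_Y[(q-4)^2(u\cdot Y)^2]/\sqrt n\le C\rho .
$$

For a unit vector $u$ and $j\ge2$, Cauchy–Schwarz gives

$$
\mathbb E_Y|\xi\,(u\cdot Y)^2|^j\le j!\,C^j\,d\,n^{(j-2)/2}.
$$

By Bernstein's inequality, the average in direction $u$ deviates by at most $C(\sqrt{dx/n}+x/\sqrt n)$ with probability at least $1-2e^{-x}$. Take $x=Cd$ and a union bound over a $1/4$-net of the sphere of size at most $9^d$. The operator-norm deviation is then at most $C\rho$ with probability at least $0.99$.

Altogether, $\|\hat M\|_\diamond\le C\rho<\delta/4$ with probability at least $0.9$. ∎

### C.2 Proof of Theorem 3

In each part, run Algorithm 1 with $\delta=c_1\varepsilon\log^2(1/\varepsilon)$.

**Part (a).** This follows from Theorem 1 and Proposition 2. Whitening can use a Cholesky factor, and the operator-norm threshold amounts to two tests of positive definiteness. Forming $\hat\Sigma$ and $\hat M$ dominates the cost.

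For the other parts, affine invariance lets us take the observations to be copies $Y_i$ of $Y$. Let $\hat\mu$ and $\hat\Sigma$ be their sample mean and covariance. By Fact 1 and Markov's inequality, with probability at least $0.99$,

$$
\|\hat\mu\|+\|\hat\Sigma-I\|_F\le Cd/\sqrt n.\tag{23}
$$

We take $n\ge Cd^2$, so that the right side is at most $1/2$. Note that $n_\varepsilon\ge d^2$.

**Part (b).** Let $R=R(\alpha)$. Reject also if some $w\ne0$ satisfies

$$
w\cdot(Y_i-\hat\mu)\le2(R+1)\,(w^\top\hat\Sigma w)^{1/2}\quad\text{for all }i .
$$

If (2) fails under $H_1$, the vector $u$ of Theorem 1 satisfies this condition on the event (23).

Under $H_0$ and (23), such a rejection yields a unit vector $w$ for which $\{y:w\cdot y>3R+4\}$ contains no observation. This halfspace has measure $1-\Phi(3R+4)$. Halfspaces have VC dimension $d+1$, so the event has probability at most $0.01$ once $n\ge C(\alpha)d$.

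**Part (c).** Alternatives with mass at least $0.98$ are detected by Algorithm 1. For all others, Theorem 2 with $\varepsilon=0.02$ gives $\zeta_k(Y)\ge(50d)^{-C_1}$.

By Fact 1 and Markov's inequality, with probability at least $0.95$,

$$
\max_{j\le k}\Big\|\frac1n\sum_iY_i^{\otimes j}-\mathbb EY^{\otimes j}\Big\|_F\le\frac{Cd^{k/2}}{\sqrt n},\qquad\frac1n\sum_i(1+\|Y_i\|)^k\le Cd^{k/2}.
$$

On (23), the standardized observations satisfy $\|Z_i-Y_i\|\le Cdn^{-1/2}(1+\|Y_i\|)$. Telescoping the tensor powers gives

$$
|\hat\zeta-\zeta_k(Y)|\le Cd^{k/2+1}/\sqrt n .
$$

This holds under both hypotheses. So with $n=(2d)^C$, Algorithm 2 accepts every null law and rejects each remaining alternative with probability at least $0.9$. It uses $O(nd^k)$ operations. ∎

## Appendix D. Proof of Theorem 4

Put $\theta=(\varepsilon/d)^5$, $\ell=\log(1/\theta)$ and $\Lambda=-\log(1-3\varepsilon/2)\le2\varepsilon$. The hypothesis makes $\ell/\sqrt d$ small and $d$ large. Assume that $n\le c\,d^2/(\varepsilon^2\ell^4)$.

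Choose $\varrho$ with $\mathbb P(|G_1|>\varrho)=\theta$. Let $\omega$ be the uniform probability measure on the unit sphere, and let $\mathcal U$ be a Poisson process with intensity $(\Lambda/\theta)\omega$. Define

$$
K=\{x:|u\cdot x|\le\varrho\ \text{ for all }u\in\mathcal U\},\qquad \mathcal C_x=\{u:|u\cdot x|>\varrho\},\qquad\pi(x)=\omega(\mathcal C_x)/\theta .
$$

Then $f(x):=\mathbb P(x\in K)=e^{-\Lambda\pi(x)}$. For independent $G,G'\sim\gamma$, Fubini's theorem gives

$$
\mathbb E\,\pi(G)=1,\qquad\mathbb E\,\omega(\mathcal C_G\cap\mathcal C_{G'})=\theta^2.\tag{24}
$$

**Step 1: The function $\pi$ is nearly quadratic.** Expand $\mathbf 1\{|t|>\varrho\}=\sum_ja_jh_j(t)$ in orthonormal Hermite polynomials. Only even $j$ occur, and $a_2>0$. The degree-$j$ part of $\pi$ has squared $L^2(\gamma)$ norm $\theta^{-2}a_j^2\,\mathbb E(u\cdot u')^j$, where $u,u'\sim\omega$ are independent.

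For $p\in[0,1]$, Gaussian hypercontractivity gives $\sum_ja_j^2p^j\le\theta^{2/(1+p)}\le\theta^2e^{2\ell p}$. For $|s|\le1$, take $p=\max\{|s|,1/\ell\}$ to obtain

$$
\theta^{-2}\sum_{j\ge i}a_j^2|s|^j\le(\ell|s|)^i\,e^{2+2\ell|s|}.
$$

The variable $\sqrt d\,u\cdot u'$ is sub-Gaussian with an absolute constant, and $\ell\le\sqrt d$. For $i\in\{2,4\}$, the mean of the right side at $s=u\cdot u'$ is therefore at most $C(\ell/\sqrt d)^i$. Since $\pi$ is radial,

$$
\pi=1+bh+\mathrm{err},\qquad h(x)=\frac{\|x\|^2-d}{\sqrt{2d}},\qquad0\le b\le\frac{C\ell}{\sqrt d},\qquad\|\mathrm{err}\|_{L^2(\gamma)}\le\frac{C\ell^2}d.\tag{25}
$$

**Step 2: The survival mass.** By Jensen's inequality, Taylor's theorem and (25),

$$
0\le\mathbb E\gamma(K)-(1-3\varepsilon/2)\le\tfrac12\Lambda^2\operatorname{Var}\pi(G)\le\varepsilon/4 .
$$

The covariance of the indicators of $x\in K$ and $x'\in K$ is at most $(\Lambda/\theta)\,\omega(\mathcal C_x\cap\mathcal C_{x'})$. By (24), $\operatorname{Var}\gamma(K)\le\Lambda\theta$. Hence $\gamma(K)\in[1-2\varepsilon,1-\varepsilon]$ with probability at least $0.99$.

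**Step 3: Comparison with independent thinning.** Generate the sample from $\gamma|_K$ by keeping the first $n$ Gaussian proposals $x_1,x_2,\dots$ that lie in $K$. In a second experiment, keep each $x_i$ independently with probability $f(x_i)$. This produces $n$ independent draws from the density $p_1\propto f\varphi$. Its acceptance probability is at least $1/2$, so $200n$ proposals suffice with probability at least $0.99$.

Condition on those proposals, and put $\mathcal C_i'=\mathcal C_{x_i}\setminus\bigcup_{j\ne i}\mathcal C_{x_j}$. These sets are disjoint, so their Poisson counts are independent. We realize the second experiment by adding to each count an independent Poisson variable of mean $(\Lambda/\theta)\,\omega(\mathcal C_{x_i}\setminus\mathcal C_i')$, and keeping $x_i$ when the total is zero.

The two acceptance patterns agree unless an added variable is nonzero or $\mathcal U$ meets an overlap. By (24), this has probability at most $2(200n)^2\Lambda\theta$. That is at most $0.01$, because $n\le d^2/\varepsilon^2$ and $d$ is large. Thus

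$$
\mathrm{TV}\big(\mathbb E_K[(\gamma|_K)^{\otimes n}],\ p_1^{\otimes n}\big)\le0.02 .
$$

**Step 4: Comparison with a Gaussian.** Put $w=1+bh$ and $f_0=e^{-\Lambda w}$. The density $p_0\propto f_0\varphi$ is that of $\mathcal N(0,\sigma^2I)$ for some $\sigma>0$.

Since $\pi\ge0$, we have $|\sqrt f-e^{-\Lambda w_+/2}|\le\Lambda|\mathrm{err}|/2$. Since $w_-\le\min\{b^2h^2/4,\ bh_-\}$, we also have

$$
0\le\sqrt{f_0}-e^{-\Lambda w_+/2}\le\tfrac18\Lambda b^2h^2e^{\Lambda bh_-/2}.
$$

Now $\mathbb Eh^8\le C$, and $\mathbb Ee^{-th}\le e^{t^2/2}$ for $t\ge0$. By (25),

$$
\|\sqrt f-\sqrt{f_0}\|_{L^2(\gamma)}\le C\varepsilon\ell^2/d .
$$

As $\int f\,d\gamma\ge1/2$, normalizing changes this bound by at most a constant factor. Squared Hellinger distance is subadditive over products, so

$$
\mathrm{TV}(p_1^{\otimes n},p_0^{\otimes n})\le C\sqrt n\,\varepsilon\ell^2/d\le0.01 .
$$

Finally, condition $K$ on the event in Step 2. This gives a mixture of laws in $H_1$ whose $n$-sample distribution is within total variation $0.04$ of the null law $p_0^{\otimes n}$. A test with both error probabilities at most $1/3$ would require distance at least $1/3$. ∎
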